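# The Number of Directions Needed by Discretized Successive Convex Relaxation Methods for a Linear Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many directions, and hence how many convex subproblems, the discretized successive SDP and LP relaxation methods need. The analysis of Tunçel and Xu [13] bounds the number of major iterations, but it uses a net of the unit sphere whose size is exponential in the dimension $n$.

Let $\kappa\ge1$ measure the quadratic terms of the constraints relative to the feasibility tolerance, and let $T=\lceil2\kappa^2\rceil$. For each linear objective and each $S\ge1$, we give an explicit set of at most $S\binom{n+T}{n}^2$ directions. With this set, both methods reach an additive objective error of $2^{-S}$ times the initial diameter, up to the feasibility tolerance, in $ST$ iterations. Thus, for fixed $\kappa$ and $S$, polynomially many directions and a dimension-free number of iterations suffice.

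For all $n\ge3$ and $\kappa\ge1$, we also construct an instance on which $\binom{n+T}{n}^{\Omega(1)}$ directions are necessary for $S=4$. This holds even if the directions are chosen adaptively and the number of iterations is unlimited. Both bounds concern the methods with coordinate multipliers, as in [13].

**Keywords:** non-convex quadratic optimization, successive convex relaxation, discretization, lift-and-project methods, lower bounds, Gaussian measure

**AMS Subject Classification:** 90C26, 90C22, 90C05, 90C60, 52A27

## 1 Introduction

Maximizing a linear function over a compact set is equivalent to maximizing it over the convex hull of that set. For sets defined by quadratic inequalities, Kojima and Tunçel [7] extended the lift-and-project procedures of Lovász and Schrijver [10] to two methods that converge to the convex hull. One uses semidefinite programming (SDP) and the other linear programming (LP). In [8], they made the methods implementable by computing supporting halfspaces in only finitely many directions. They also introduced *localization*, which restricts the directions to a neighborhood of a given objective vector. Takeda, Dai, Fukuda and Kojima [12] developed heuristic implementations.

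Kojima and Takeda [6] bounded the number of iterations of the conceptual methods. Tunçel and Xu [13] obtained bounds of the same order when the directions form a sufficiently fine net of the unit sphere. Each direction costs one convex subproblem per iteration. A fine net of the sphere, or of a fixed spherical cap, has exponentially many points. These analyses therefore require exponentially many subproblems even at a fixed accuracy.

We show that polynomially many directions are enough for one objective at a fixed accuracy. We also determine the worst-case number of directions up to a constant factor in its logarithm.

Our notation is close to that of [13].

- $\mathcal S^n$ is the space of symmetric $n\times n$ matrices, and $A\bullet B:=\operatorname{tr}(A^TB)$.
- $\|\cdot\|$ is the Euclidean norm, and $B(x,r)$ is the closed ball with center $x$ and radius $r$.
- $e_j$ is the $j$th unit vector, and $\mathbf 1$ is the vector of ones.
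- $\bar D$ is the unit sphere. A *$\delta$-net* is a subset of $\bar D$ containing a point within distance $\delta$ of each point of $\bar D$.
- $\alpha(C,d):=\sup\{d^Tx:x\in C\}$, with $\alpha(\emptyset,d)=-\infty$.

The input is a compact convex set $C_0\subset\mathbb R^n$ of diameter $\Delta>0$, a tolerance $\epsilon>0$, and a set $\mathcal P_F$ of $m$ quadratic functions $p(x)=\gamma+2q^Tx+x^TQx$ with $Q\in\mathcal S^n$. We assume that they are not all affine. Put
$$F(\epsilon):=\{x\in C_0:p(x)\le\epsilon\ \ \forall p\in\mathcal P_F\},\qquad F:=F(0).$$
As in [6, 13], $\nu_{\rm lip}$ is the largest Lipschitz constant on $C_0$ of a member of $\mathcal P_F$, and
$$\nu_{\rm nc}:=\max_{p\in\mathcal P_F}\max\{0,-\lambda_{\min}(Q)\},\qquad \nu_{\rm nl}:=\max_{p\in\mathcal P_F}\sum_{i,j}|Q_{ij}|.$$
The *linearization* of $p$ at $(x,X)$ is $\gamma+2q^Tx+Q\bullet X$. Throughout, the multiplier directions are $D_1:=\{\pm e_1,\dots,\pm e_n\}$, which are the ones used in the proofs of [13].

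**Algorithm 1** (SDP based method [7, 8, 13])

*Step 0:* Choose a direction set $D_2\subset\mathbb R^n$ and set $k=0$.

*Step 1:* Stop if $C_k$ is empty. All later iterates are then taken to be empty.

*Step 2:* Evaluate $\alpha_k(d):=\alpha(C_k,d)$ for $d\in D_1\cup D_2$.

*Step 3:* Let $\mathcal P_k$ consist of the functions
$$d_1^Tx-\alpha_k(d_1)\quad\text{and}\quad-\bigl(d_1^Tx-\alpha_0(d_1)\bigr)\bigl(d_2^Tx-\alpha_k(d_2)\bigr)\qquad(d_1\in D_1,\ d_2\in D_2).$$

*Step 4:* Let $C_{k+1}$ consist of those $x\in C_0$ for which some $X\in\mathcal S^n$ with $X\succeq xx^T$ makes the linearization of every member of $\mathcal P_F\cup\mathcal P_k$ nonpositive.

*Step 5:* Increase $k$ by one and return to Step 1.

**Algorithm 2** (LP based method) is the same, without the requirement $X\succeq xx^T$.

Positive scaling of a direction changes nothing, so we do not normalize $D_2$. We write $\alpha_k(d)$ for $\alpha(C_k,d)$ also when $d\notin D_1\cup D_2$. Besides the description of $C_0$, each subproblem has at most $m+2n+2n|D_2|$ linear inequalities.

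The iterates are convex, and $F\subseteq C_{k+1}\subseteq C_k$. For the first inclusion, take $X=xx^T$. The second follows by induction, because for $x\in C_0$ smaller values of $\alpha_k$ give stronger inequalities.

Our bounds are expressed through
$$\nu:=\begin{cases}\min\{\nu_{\rm nl},\,n\nu_{\rm nc}\}&\text{for Algorithm 1},\\ \nu_{\rm nl}&\text{for Algorithm 2},\end{cases}\qquad\kappa:=\max\Bigl\{1,\frac{\nu\Delta^2}{\epsilon}\Bigr\}.\tag{1}$$
For comparison, Theorem 4.1 of [13] uses a $\delta^*$-net, with $\delta^*$ obtained from a continuity argument, and gives the iteration bound
$$O\!\left(\Bigl(\frac{n\nu_{\rm nc}\Delta^2}{\epsilon}\Bigr)^2\Bigl(\frac{\nu_{\rm lip}\Delta}{\epsilon}\Bigr)^2\ln\frac{8\nu_{\rm lip}\Delta^2}{\epsilon\operatorname{diam}(F)}\right)\tag{2}$$
for Algorithm 1. Theorem 5.1 of [13] gives the same bound for Algorithm 2, with $\nu_{\rm nl}$ in place of $\nu_{\rm nc}$.

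Let $T=\lceil2\kappa^2\rceil$, and let $c\in\bar D$ be an objective. Our main results are the following.

- **Upper bound (Theorem 4.1).** If $F(\epsilon)\ne\emptyset$, the directions
$$c+2^{-s}z/\kappa\qquad(s=0,\dots,S-1,\quad z\in\mathbb Z^n,\quad\|z\|_1\le T)$$
give $\alpha_{ST}(c)\le\alpha(F(\epsilon),c)+2^{-S}\Delta$. Their number is at most $S\min\{(2n+1)^T,\binom{n+T}{n}^2\}$.
- **Lower bound (Theorem 6.1).** For all $n\ge3$ and $\kappa\ge1$, there is an instance on which reaching error $\Delta/16$ requires $\binom{n+T}{n}^{\Omega(1)}$ directions, however they are chosen and however many iterations are performed.

The upper bound argument also covers the whole convex hull and arbitrary nets. There it removes the factor $(\nu_{\rm lip}\Delta/\epsilon)^2$ from (2), and a further factor $n^2$ for Algorithm 2 (Theorem 4.2). For general $C_0$, this holds with an error proportional to the mesh, and some error is unavoidable (Remark 4.1). On the simplex, with bounded Hessian entries and fixed accuracy, $O(\ln n)$ iterations suffice (Theorem 5.2).

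Several ingredients have precedents. The alternative that either the covariance $X-xx^T$ is small or a potential makes progress underlies the correlation rounding of Barak, Raghavendra and Steurer [4]. Our quadratic and exponential potentials are standard in online learning [5]. We apply these ideas to a random walk on the *directions*, so that only the directions reachable by a short walk are needed. The lower bound uses equal-measure power diagrams [3] and a symmetrization argument of Milman and Pajor [11].

Section 2 gives the part of the analysis common to all the upper bounds. Section 3 collects known tools. Section 4 treats lattice directions and nets, and Section 5 treats directions built from the Hessians. Section 6 proves the lower bound.

## 2 The frame of the analyses

For a finite set $G\subset\mathbb R^n$, let $G_t$ be the set of sums of at most $t$ elements of $G$. Repetitions and the empty sum $0$ are allowed. A probability distribution $\pi$ on $G$ is *centered* if $\sum_g\pi(g)g=0$.

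**Definition 2.1** Let $\sigma>0$, $\tau\ge0$ and $\mathcal D\subseteq\mathbb R^n$. The iterates have the *$(G,\sigma,\tau)$-averaging property on $\mathcal D$* if the following holds. For every $k\ge0$, $x\in C_{k+1}\setminus F(\epsilon)$, $d\in\mathbb R^n$ and $\eta>0$ with $d+\eta G\subseteq\mathcal D$, there is a centered distribution $\pi$ on $G$ such that
$$d^Tx\le\sum_{g\in G}\pi(g)\,\alpha_k(d+\eta g)-\eta\sigma+\tau.$$

**Definition 2.2** A function $\Psi:\mathbb R^n\to\mathbb R$ with $\Psi(0)>0$ is a *$(G,\sigma)$-potential* if, for every $z$ and every centered $\pi$,
$$\Psi(z)\ge\alpha_0(z),\qquad\sum_{g\in G}\pi(g)\Psi(z+g)\le\Psi(z)+\sigma/2.$$

In the next two lemmas, $\Psi$ is a $(G,\sigma)$-potential, $T\ge4\Psi(0)/\sigma$ is an integer, and $c\in\bar D$.

**Lemma 2.1** *Suppose that the $(G,\sigma,\tau)$-averaging property holds on $\mathcal D$. Let $\zeta\in\mathbb R$ and $\Gamma>0$ satisfy $\alpha(F(\epsilon),c)\le\zeta$ and $\alpha_k(c)\le\zeta+\Gamma$. Put $\eta:=\Gamma/(2\Psi(0))$. If $c+\eta G_T\subseteq\mathcal D$, then*
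$$\alpha_{k+T}(c)\le\zeta+\Gamma/2+T\tau.$$

**Proof.** We show by induction on $t=0,\dots,T$ that
$$\alpha_{k+t}(c+\eta z)\le\zeta+\eta\Psi(z)+\max\{0,\Gamma-t\eta\sigma/2\}+t\tau\qquad(z\in G_{T-t}).\tag{3}$$
For $t=0$, this follows from $\alpha_k(c+\eta z)\le\alpha_k(c)+\eta\alpha_0(z)$.

Assume (3) for some $t<T$, and take $z\in G_{T-t-1}$ and $x\in C_{k+t+1}$. If $x\in F(\epsilon)$, then $(c+\eta z)^Tx\le\zeta+\eta\Psi(z)$, which is enough. Otherwise, apply the averaging property at $d=c+\eta z$. Since $z+G\subseteq G_{T-t}$, we obtain
$$\begin{aligned}(c+\eta z)^Tx&\le\zeta+\eta\sum_g\pi(g)\Psi(z+g)+\max\{0,\Gamma-t\eta\sigma/2\}-\eta\sigma+(t+1)\tau\\&\le\zeta+\eta\Psi(z)+\max\{0,\Gamma-t\eta\sigma/2\}-\eta\sigma/2+(t+1)\tau.\end{aligned}$$
Taking the supremum over $x$ gives (3) for $t+1$.

Finally, put $t=T$ and $z=0$, and use $\eta\Psi(0)=\Gamma/2$ and $T\eta\sigma/2\ge\Gamma$. □

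**Lemma 2.2** *Suppose that the $(G,\sigma,0)$-averaging property holds on $D_2$. Let $S\ge1$ be an integer, let $\eta_0:=\Delta/(2\Psi(0))$, and suppose that*
$$D_2\supseteq\{c+2^{-s}\eta_0z:\ s=0,\dots,S-1,\ z\in G_T\}.\tag{4}$$

*(a) If $F(\epsilon)\neq\emptyset$, then $\alpha(F,c)\le\alpha_k(c)\le\alpha(F(\epsilon),c)+2^{-S}\Delta$ for all $k\ge ST$.*

*(b) If $F(\epsilon)=\emptyset$, then $C_k=\emptyset$ for all $k\ge3T$.*

**Proof.** For (a), let $\zeta=\alpha(F(\epsilon),c)$, so that $\alpha_0(c)\le\zeta+\Delta$. Apply Lemma 2.1 successively with $k=sT$ and $\Gamma=2^{-s}\Delta$, and use $F\subseteq C_{k+1}\subseteq C_k$.

For (b), whenever $C_k\ne\emptyset$ we may take $\Gamma=\Delta$ and $\zeta=\alpha_k(c)-\Delta$. This gives $\alpha_{k+T}(c)\le\alpha_k(c)-\Delta/2$. If $C_{3T}$ were nonempty, then $c^Tx$ would vary by at least $3\Delta/2$ on $C_0$, which is impossible. □

## 3 Technical results from earlier work

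The first lemma is the usual column-by-column reading of a lift-and-project step [7, 10]. Put
$$\ell_j:=-\alpha_0(-e_j),\qquad u_j:=\alpha_0(e_j),\qquad w_j:=u_j-\ell_j\le\Delta.$$
When $k$ and $x\in C_k$ are understood, we write $s(d):=\alpha_k(d)-d^Tx\ge0$ for the slack in direction $d$.

**Lemma 3.1** *A point $x\in C_k$ belongs to $C_{k+1}$ if and only if there is $W\in\mathcal S^n$, positive semidefinite in the case of Algorithm 1, such that*
$$p(x)+Q\bullet W\le0\qquad(p\in\mathcal P_F),\tag{5}$$
$$-(u_j-x_j)s(d)\le d^TWe_j\le(x_j-\ell_j)s(d)\qquad(d\in D_2,\ 1\le j\le n).\tag{6}$$
*We call $W$ a witness for $x$. Every witness satisfies*
$$|d^TWe_j|\le w_js(d)\qquad(d\in D_2,\ 1\le j\le n).\tag{7}$$

**Proof.** Substitute $X=xx^T+W$ in Step 4. The linear members of $\mathcal P_k$ are nonpositive because $x\in C_k$. The products with $d_1=\pm e_j$ give (6), and (6) implies (7). □

The remaining results are needed only in Section 6. Let $\gamma_r$ be the standard Gaussian measure on $\mathbb R^r$, and let $\xi$ be a random vector with this law.

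**Theorem 3.1** *(i) (Prékopa [14]) If $E\subseteq\mathbb R^r\times\mathbb R^r$ is closed and convex, then $y\mapsto\gamma_r\{v:(y,v)\in E\}$ is log-concave.*

*(ii) (Anderson [1]) Let $Y$ and $Y'$ be centered Gaussian vectors with $\operatorname{Cov}(Y)\succeq\operatorname{Cov}(Y')$. If $K=-K$ is closed and convex, then $\Pr[Y\in K]\le\Pr[Y'\in K]$.*

The next two lemmas are Gaussian forms of results of Aurenhammer, Hoffmann and Aronov [3] and of Milman and Pajor [11], respectively. We include proofs of the forms that we use.

**Lemma 3.2** *For distinct $h_1,\dots,h_M\in\mathbb R^r$, there is $b\in\mathbb R^M$ such that each cell*
$$A_i:=\{z:h_i^Tz-b_i\ge h_l^Tz-b_l\ \text{ for all }l\}$$
*has $\gamma_r(A_i)=1/M$.*

**Proof.** Consider the convex function
$$J(b):=\mathbb E\max_i(h_i^T\xi-b_i)+\frac1M\sum_ib_i.$$
It is invariant under adding multiples of $\mathbf 1$ to $b$. When $\min_ib_i=0$, we have $J(b)\ge\frac1M\sum_ib_i$. Hence $J$ attains its minimum. Ties in the maximum have probability zero, so $\partial J/\partial b_i=1/M-\gamma_r(A_i)$. These derivatives vanish at a minimizer. □

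**Lemma 3.3** *Let $A\subseteq\mathbb R^r$ be closed and convex with $\gamma_r(A)\ge1/N$, and let $a:=\mathbb E[\xi\mid\xi\in A]$. Then $a\in A$,*
$$\|a\|^2\le2\ln N,\qquad\text{and}\qquad\gamma_r\{v:\ a\pm v/\sqrt2\in A\}\ge N^{-2}.$$
*Here and below, a condition with $\pm$ is required for both signs.*

**Proof.** Convexity gives $a\in A$. By Jensen's inequality,
$$\exp(\|a\|^2)\le\mathbb E[\exp(a^T\xi)\mid\xi\in A]\le N\exp(\|a\|^2/2),$$
which gives the first bound.

The function $\varphi(y):=\gamma_r\{v:(y\pm v)/\sqrt2\in A\}$ is log-concave by Theorem 3.1(i). If $y$ and $v$ are independent standard Gaussian vectors, then so are $(y+v)/\sqrt2$ and $(y-v)/\sqrt2$. Therefore $\int\varphi\,d\gamma_r=\gamma_r(A)^2$, and the probability measure $\gamma_r(A)^{-2}\varphi\,d\gamma_r$ has mean $\sqrt2a$. Applying Jensen's inequality first to $\ln\varphi$ and then to $t\ln t$ gives
$$\ln\varphi(\sqrt2a)\ge\gamma_r(A)^{-2}\int\varphi\ln\varphi\,d\gamma_r\ge\ln\bigl(\gamma_r(A)^2\bigr).\qquad\square$$

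## 4 Complexity analyses for lattice directions and nets

**Proposition 4.1** *Let $G=-G$ be a nonempty finite set of unit vectors. Let $\bar\kappa>0$, $\tau\ge0$, $\bar w_1,\dots,\bar w_n\ge0$ and $\mathcal D\subseteq\mathbb R^n$. Assume the following.*

*(i) In every iteration, every witness satisfies $|d^TWe_j|\le\bar w_j(s(d)+\tau)$ for all $d\in\mathcal D$ and all $j$.*

*(ii) For each $p\in\mathcal P_F$, there is a matrix $H=\sum_{g\in G}\sum_j\lambda_{gj}\,ge_j^T$ with*
$$\sum_{g,j}|\lambda_{gj}|\bar w_j\le\bar\kappa\epsilon/\Delta$$
*such that $Q-(H+H^T)/2$ is positive semidefinite (Algorithm 1) or zero (Algorithm 2).*

*Then the $(G,\sigma,\tau)$-averaging property holds on $\mathcal D$ with $\sigma=\Delta/\bar\kappa$. Moreover, there is a $(G,\sigma)$-potential with $\Psi(0)=\bar\kappa\Delta/2$. In Section 2 we may therefore take $T=\lceil2\bar\kappa^2\rceil$ and $\eta_0=1/\bar\kappa$.*

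**Proof.** Let $x\in C_{k+1}\setminus F(\epsilon)$ have witness $W$, and choose $p$ with $p(x)>\epsilon$. By (5) and (ii),
$$\sum_{g,j}\lambda_{gj}\,g^TWe_j=H\bullet W\le Q\bullet W<-\epsilon.$$
Suppose that $d+\eta G\subseteq\mathcal D$. For $g\in G$, put
$$\beta_g:=\tfrac12s(d+\eta g)+\tfrac12s(d-\eta g)+\tau\ge0.$$
Since $2\eta g=(d+\eta g)-(d-\eta g)$, assumption (i) gives $\eta|g^TWe_j|\le\bar w_j\beta_g$. Hence
$$\eta\epsilon<\sum_{g,j}|\lambda_{gj}|\bar w_j\beta_g\le\frac{\bar\kappa\epsilon}{\Delta}\max_g\beta_g.$$
So $\beta_g>\eta\sigma$ for some $g$, that is,
$$d^Tx<\tfrac12\alpha_k(d+\eta g)+\tfrac12\alpha_k(d-\eta g)-\eta\sigma+\tau.$$
This is the averaging property, with $\pi$ uniform on $\{g,-g\}$.

For the potential, fix $x_0\in C_0$ and set
$$\Psi(z):=x_0^Tz+\frac\Delta2\Bigl(\bar\kappa+\frac{\|z\|^2}{\bar\kappa}\Bigr).$$
Then $\Psi(z)\ge x_0^Tz+\Delta\|z\|\ge\alpha_0(z)$. A centered step of unit length increases the mean of $\Psi$ by exactly $\Delta/(2\bar\kappa)=\sigma/2$. □

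**Theorem 4.1** *Consider either algorithm, with $\kappa$ as in (1). Let $c\in\bar D$, let $S\ge1$ be an integer, and put $T:=\lceil2\kappa^2\rceil$. Suppose that $D_2$ contains*
$$D(c):=\bigl\{c+2^{-s}z/\kappa:\ s=0,\dots,S-1,\ z\in\mathbb Z^n,\ \|z\|_1\le T\bigr\}.$$
*If $F(\epsilon)\ne\emptyset$, then*
$$\alpha(F,c)\le\alpha(C_k,c)\le\alpha(F(\epsilon),c)+2^{-S}\Delta\qquad\text{for all }k\ge ST.$$
*If $F(\epsilon)=\emptyset$, then $C_{3T}=\emptyset$. Moreover,*
$$|D(c)|\le S\min\Bigl\{(2n+1)^T,\ \binom{n+T}{n}^2\Bigr\}.$$

**Proof.** Take $G=D_1$, so that $G_T=\{z\in\mathbb Z^n:\|z\|_1\le T\}$. We apply Proposition 4.1 with $\bar\kappa=\kappa$, $\bar w_j=\Delta$, $\tau=0$ and $\mathcal D=D_2$.

Assumption (i) follows from (7). For (ii), take $H=Q=\sum_{i,j}Q_{ij}e_ie_j^T$. For Algorithm 1, take $H=-\nu_{\rm nc}I$ instead if $n\nu_{\rm nc}<\nu_{\rm nl}$. In each case,
$$\sum_{g,j}|\lambda_{gj}|\bar w_j\le\nu\Delta\le\kappa\epsilon/\Delta.$$
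Lemma 2.2 now gives both convergence statements.

Each element of $G_T$ is a sum of exactly $T$ elements of $G\cup\{0\}$. It is also the difference of two nonnegative integer vectors, each with coordinate sum at most $T$. These two descriptions give the two bounds on $|D(c)|$. □

The set $D(c)$ depends on the instance only through $n$ and $\kappa$. Neither its size nor the iteration bound involves $m$, $\nu_{\rm lip}$ or $\operatorname{diam}(F)$.

We next return to the setting of [13], where $D_2$ is a net and the whole convex hull is approximated.

**Theorem 4.2** *Consider either algorithm, assume $F(\epsilon)\ne\emptyset$, and put*
$$k^*:=\lceil2\kappa^2\rceil\,\bigl\lceil\log_2(2+\nu_{\rm lip}\Delta/\epsilon)\bigr\rceil.$$
*If $D_2$ is a $\delta$-net with $\delta\le1/2$, then*
$$C_k\subseteq\operatorname{c.hull}(F(2\epsilon))+B(0,72\kappa^3\delta\Delta)\qquad\text{for all }k\ge k^*.$$
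*If $C_0$ is a polytope or an ellipsoid, there is $\delta^*>0$ such that every $\delta^*$-net gives $C_k\subseteq\operatorname{c.hull}(F(3\epsilon))$ for all $k\ge k^*$.*

**Proof.** Let $W$ be a witness, and put $v:=We_j/\Delta$. By (7), $|d^Tv|\le s(d)\le\Delta$ for all $d\in D_2$. Hence $\|v\|\le\Delta/(1-\delta)\le2\Delta$. The function $s$ is positively homogeneous and $\Delta$-Lipschitz. Approximating $d/\|d\|$ by a point of the net therefore gives
$$|d^Tv|\le s(d)+3\delta\Delta\|d\|\qquad(d\in\mathbb R^n).$$
So Proposition 4.1 applies as in the previous proof, now with $\mathcal D=B(0,4\kappa)$ and $\tau=12\kappa\delta\Delta$.

Write $k^*=TS$ with $T=\lceil2\kappa^2\rceil\le3\kappa^2$. Fix $c\in\bar D$, and let
$$\zeta:=\alpha(F(\epsilon),c),\qquad\Gamma_i:=\max\{0,\alpha_{iT}(c)-\zeta\}\le\Delta.$$
If $\Gamma_i>0$, then $\eta=\Gamma_i/(\kappa\Delta)\le1/\kappa$, so $c+\eta G_T\subseteq\mathcal D$. Lemma 2.1 gives $\Gamma_{i+1}\le\Gamma_i/2+T\tau$. By monotonicity, this also holds when $\Gamma_i=0$. With $\theta:=2^{-S}$, it follows that
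$$\alpha_{k^*}(c)\le(1-\theta)\alpha(F(\epsilon),c)+\theta\alpha_0(c)+2T\tau.$$
Since $\theta\nu_{\rm lip}\Delta\le\epsilon$, we have $(1-\theta)F(\epsilon)+\theta C_0\subseteq F(2\epsilon)$. Thus $\alpha_{k^*}(c)\le\alpha(F(2\epsilon),c)+72\kappa^3\delta\Delta$ for every $c\in\bar D$. This proves the first claim.

For the second claim, let $x\in\operatorname{c.hull}(F(2\epsilon))$. As above, $(1-\theta)x+\theta C_0\subseteq\operatorname{c.hull}(F(3\epsilon))$. The set on the left is a neighborhood of $x$ relative to $C_0$ if $C_0$ is a polytope, or if $x$ lies in the relative interior of $C_0$. If $x$ is on the relative boundary of an ellipsoid $C_0$, then $x$ is an extreme point. In that case $x\in F(2\epsilon)$, and $F(3\epsilon)$ is a relative neighborhood of $x$.

By compactness, $\operatorname{c.hull}(F(3\epsilon))$ contains all points of $C_0$ within some positive distance of $\operatorname{c.hull}(F(2\epsilon))$. Now apply the first claim with $\delta$ small enough. □

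The following examples explain the form of these two theorems.

**Remark 4.1** For finite nets, the exact inclusion $C_k\subseteq\operatorname{c.hull}(F(\epsilon))$, as stated in Theorems 4.1 and 5.1 of [13], needs some hypothesis on $C_0$.

Let $C_0\subset\mathbb R^3$ be the convex hull of $\pm e_3$ and the circle $x_1^2+(x_2-1)^2=1$, $x_3=0$. Let the only constraint be $p(x)=\frac14-x_3^2$. Given a finite $D_2$, choose $x\ne0$ on the circle so close to $0$ that $d^Tx\le\frac34|d_3|$ for every $d\in D_2$ with $d_3\neq0$.

Since $\pm e_3\in F$, we have $\alpha_k(d)\ge|d_3|$. By induction, $W=\frac14e_3e_3^T$ is a witness for $x$ in every iteration. But $x$ is an extreme point of $C_0$ with $p(x)=\frac14$. So $x\notin\operatorname{c.hull}(F(\epsilon))$ for $\epsilon<\frac14$.

**Remark 4.2** In general, one polynomial-size direction set cannot serve all objectives at once. Take $n\ge3$, $C_0=B(0,1)$, $p(x)=\frac14-x_1^2$ and $\epsilon=\frac18$, so that $\kappa=32$.

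Suppose that $D_2\subset\bar D$ and $|D_2|<\exp((n-1)/8)$. On the unit sphere of $\mathbb R^{n-1}$, a cap $\{x:d^Tx\ge\frac12\}$ with $\|d\|\le1$ has normalized measure at most $\exp(-(n-1)/8)$. So some unit vector $x$ with $x_1=0$ has $d^Tx\le\frac12$ for all $d\in D_2$.

Since $\alpha(F,d)\ge\sqrt3/2$ on $\bar D$, the matrix $\frac14e_1e_1^T$ is a witness for $x$ in every iteration. The distance from $x$ to $\operatorname{c.hull}(F(\epsilon))$ is at least $1-\sqrt{7/8}$.

## 5 Complexity analyses for directions built from the Hessians

For dense problems on a box or a simplex, $\kappa$ can grow with $n$ at the natural scale of $\epsilon$. In these cases it is better to let the directions move along the columns of the Hessians.

**Theorem 5.1** *Let $G$ consist of the vectors $\pm Qe_j/\|Qe_j\|$, over all $p\in\mathcal P_F$ and all nonzero columns. Put*
$$\bar\kappa:=\max\Bigl\{1,\ \frac\Delta\epsilon\max_{p\in\mathcal P_F}\sum_jw_j\|Qe_j\|\Bigr\},\qquad T:=\lceil2\bar\kappa^2\rceil,\qquad\eta_0:=1/\bar\kappa.$$
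*For $c\in\bar D$ and an integer $S\ge1$, the set in (4) has at most $S(2mn+1)^T$ elements. If $D_2$ contains it, both algorithms satisfy conclusions (a) and (b) of Lemma 2.2.*

*In particular, if $C_0\subseteq[0,1]^n$, all $|Q_{ij}|\le1$, and $\epsilon=\beta n^2$ with $0<\beta\le1$, then $T\le\lceil2/\beta^2\rceil$.*

**Proof.** Apply Proposition 4.1 with $\bar w_j=w_j$, $\tau=0$, $\mathcal D=D_2$ and $H=Q=\sum_j(Qe_j)e_j^T$, and then apply Lemma 2.2. The count follows from $|G|\le2mn$. In the special case, $w_j\le1$, $\|Qe_j\|\le\sqrt n$ and $\Delta\le\sqrt n$, so $\bar\kappa\le1/\beta$. □

**Theorem 5.2** *Let $n\ge2$ and $C_0\subseteq\{x\ge0:\mathbf 1^Tx=1\}$, and suppose that all $|Q_{ij}|\le1$. Put*
$$G:=\{Q(e_i-e_j):p\in\mathcal P_F,\ 1\le i,j\le n\},\qquad T:=\Bigl\lceil\frac{16\ln n}{\epsilon^2}\Bigr\rceil,\qquad\eta_0:=\frac{\epsilon\Delta}{8\ln n}.$$
*For $c\in\bar D$ and an integer $S\ge1$, the set in (4) has at most $S(mn^2)^T$ elements. If $D_2$ contains this set and $\mathbf 1$, both algorithms satisfy conclusions (a) and (b) of Lemma 2.2.*

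**Proof.** Let $x\in C_{k+1}$ have witness $W$, and let $p(x)>\epsilon$. Since $s(\mathbf 1)=0$, inequality (7) gives $W\mathbf 1=0$. Since $\ell_j\ge0$, inequality (6) gives $x_js(d')\ge d'^TWe_j$ for all $d'\in D_2$.

Let $\pi$ be the law of $Q(e_i-e_j)$, where $i$ and $j$ are drawn independently from the distribution $x$. This law is centered. If $d+\eta G\subseteq D_2$, then
$$\begin{aligned}\sum_g\pi(g)\alpha_k(d+\eta g)-d^Tx&=\sum_{i,j}x_ix_j\,s(d+\eta Qe_i-\eta Qe_j)\\&\ge\sum_{i,j}x_i(d+\eta Qe_i-\eta Qe_j)^TWe_j\\&=(d+\eta Qx)^TW\mathbf 1-\eta\,Q\bullet W\ >\ \eta\epsilon.\end{aligned}$$
So the $(G,\epsilon,0)$-averaging property holds on $D_2$.

Put $\lambda:=\epsilon/4$ and $\Psi(z):=\lambda^{-1}\ln\sum_l\exp(\lambda z_l)$. Then $\Psi(z)\ge\max_lz_l\ge\alpha_0(z)$. Every coordinate of every $g\in G$ lies in $[-2,2]$. For any centered $\pi$, convexity of the exponential gives
$$\sum_g\pi(g)\exp(\lambda g_l)\le\cosh(2\lambda)\le\exp(2\lambda^2).$$
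By concavity of the logarithm, $\sum_g\pi(g)\Psi(z+g)\le\Psi(z)+2\lambda=\Psi(z)+\epsilon/2$. Thus $\Psi$ is a $(G,\epsilon)$-potential with $\Psi(0)=4(\ln n)/\epsilon$, and Lemma 2.2 applies. The count follows from $0\in G$ and $|G|\le mn^2$. □

For $m$ polynomial in $n$ and fixed $S$, these counts are $n^{O(1/\beta^2)}$ and $n^{O(\ln n/\epsilon^2)}$. They have the same form as the running times of the enumeration schemes of Arora, Karger and Karpinski [2] for dense problems, and of Lipton, Markakis and Mehta [9] for Nash equilibria. We do not improve those running times. Theorems 5.1 and 5.2 show that the general-purpose Algorithms 1 and 2 need only that many subproblems.

## 6 A lower bound on the number of directions

Fix $n\ge3$ and $\kappa\ge1$, and put $r:=n-1$ and $\epsilon:=160/\kappa$. Write points as $x=(y,t)\in\mathbb R^r\times\mathbb R$, and directions as $d=(d_y,d_t)$. Let $Z\subset\mathbb R^r$ be a finite set such that every $y$ with $\|y\|\le6$ is within distance $\sqrt{\epsilon r}$ of $Z$. Define
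$$C_0:=\{(y,t):\|y\|\le6,\ 0\le t\le4\},\qquad\mathcal P_F:=\Bigl\{2\epsilon t-\frac1r\|y-z\|^2:\ z\in Z\Bigr\}.\tag{8}$$
If $\kappa\le4r$, we may take $Z=\{0\}$, so that there is a single quadratic constraint.

Here $\Delta^2=160$, and $\nu=1$ for both algorithms. Thus (1) returns the prescribed value of $\kappa$. Also,
$$\{(y,0):\|y\|\le6\}\subseteq F,\qquad\alpha(F(\epsilon),e_n)\le1.\tag{9}$$

For a small direction set, we will find points of height at least 2 that are never cut off. They lie on the facets of a polyhedral roof, with one facet for each nearly vertical direction. We choose the facets to have equal Gaussian measure, and the next proposition converts this measure into a witness.

Let $P(\theta):=\gamma_1([-\theta,\theta])$. This function is increasing and concave on $[0,\infty)$, with $P(0)=0$.

**Proposition 6.1** *Let $\theta>0$ and $h\in\mathbb R^r$. Let $K=-K\subseteq\mathbb R^r$ be closed and convex, with $\gamma_r(K)>2P(2\theta)^{r-1}$. Then there is $V\in\mathcal S^r$ such that*
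$$V\succeq0,\qquad Vh=0,\qquad\operatorname{tr}V=\theta r,\qquad Ve_j\in K\quad(1\le j\le r).$$

**Proof.** After intersecting with a large ball, we may assume that $K$ is compact. Let $L\subseteq h^\perp$ be a subspace of dimension $r-1\ge1$. Consider two compact convex sets of $r\times r$ matrices: those with all columns in $K$, and the positive semidefinite ones with range in $L$ and trace $\theta r$.

Suppose that these sets are disjoint. Then some $U\in\mathbb R^{r\times r}$ separates them strictly:
$$\sum_j\alpha(K,Ue_j)<\theta r\,\min\{a^TUa:\ a\in L,\ \|a\|=1\}.$$
The left side is nonnegative, so we may scale $U$ to make the minimum equal to 1. With $t_j:=\alpha(K,Ue_j)$, we then have $\sum_jt_j<\theta r$, and $\|Ua\|\ge\|a\|$ for $a\in L$.

It follows that at most one eigenvalue of $U^TU$ is less than 1. Hence $U^TU\succeq I-bb^T$ for some unit vector $b$. Put $R:=\prod_j[-t_j,t_j]$. Since $U^TK\subseteq R$, Theorem 3.1(ii) gives
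$$\gamma_r(K)\le\Pr[U^T\xi\in R]\le\Pr[(I-bb^T)\xi\in R].$$

The last event is independent of the event $|b^T\xi|\le\theta$. Together, the two events imply $|\xi_j|\le t_j+\theta$ for all $j$. By the arithmetic-geometric mean inequality and the concavity of $P$,
$$\gamma_r(K)P(\theta)\le\prod_jP(t_j+\theta)\le P(2\theta)^r\le2P(\theta)P(2\theta)^{r-1}.$$
This contradicts the hypothesis. □

**Proposition 6.2** *Suppose that $N\ge2$, $|D_2|\le N$, and*
$$4N^2\,P\bigl(8\epsilon\sqrt{2\ln N}\bigr)^{n-2}<1.\tag{10}$$
*Then, on the instance (8), both algorithms have $\alpha_k(e_n)\ge2$ for all $k$.*

**Proof.** Put $\rho:=(2\ln N)^{-1/2}$ and $\theta:=4\epsilon/\rho$.

*The points.* Call $d\in D_2$ *upward* if $d_t>\|d_y\|$. After positive scaling, the distinct upward directions are $(h_1,1),\dots,(h_M,1)$, where $\|h_i\|<1$ and $M\le N$. If there are none, put $M=1$ and $h_1=0$.

Take $b_i$ and $A_i$ from Lemma 3.2, and let $a_i:=\mathbb E[\xi\mid\xi\in A_i]$. Define
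$$f(y):=\beta+\min_l\,(\rho b_l-h_l^Ty),$$
with $\beta$ chosen so that $f(0)=3$. The function $f$ is 1-Lipschitz, and on $\rho A_i$ the minimum is attained at $l=i$. Put
$$y^i:=\rho a_i,\qquad x^i:=(y^i,f(y^i)).$$
Lemma 3.3 gives $\|y^i\|\le1$. Therefore $2\le f(y^i)\le4$, and $x^i\in C_0$.

*The matrices.* Let
$$K_i:=\bigl\{v:\ a_i\pm v/\sqrt2\in A_i,\quad|d_y^Tv|\le2\|d_y\|/\rho\ \text{ for all }d\in D_2\bigr\}.$$
By the tail bound $1-P(t)\le\exp(-t^2/2)$, each slab condition fails on a set of measure at most $\exp(-2/\rho^2)=N^{-4}$. Lemma 3.3 and (10) now give
$$\gamma_r(K_i)\ge N^{-2}-N^{-3}\ge\tfrac12N^{-2}>2P(2\theta)^{r-1}.$$
Let $V_i$ be the matrix given by Proposition 6.1 for $K_i$ and $h_i$. Set
$$W_i:=\begin{pmatrix}2\rho V_i&0\\0&0\end{pmatrix}\succeq0,\qquad v_{ij}:=\tfrac12\rho V_ie_j\quad(j\le r).$$
Then $W_ie_j=4(v_{ij},0)$ for $j\le r$. Using the convexity of $A_i$ for the first relation, we have
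$$y^i\pm v_{ij}\in\rho A_i,\qquad h_i^Tv_{ij}=0,\qquad|d_y^Tv_{ij}|\le\|d_y\|\quad(d\in D_2).\tag{11}$$

*The induction.* Assume that $x^1,\dots,x^M\in C_k$. We show that $W_i$ is a witness for $x^i$. Condition (5) holds because
$$p(x^i)+Q\bullet W_i\le8\epsilon-2\rho\theta=0.$$
Condition (6) holds for $j=n$ because $W_ie_n=0$. For $j\le r$, both $u_j-x^i_j$ and $x^i_j-\ell_j$ are at least 5. So it suffices to prove
$$|d_y^Tv_{ij}|\le\alpha_k(d)-d^Tx^i\qquad(d\in D_2).\tag{12}$$

Suppose first that $d$ is not upward. Then $d^Tx^i\le5\|d_y\|$, while $\alpha_k(d)\ge6\|d_y\|$ by (9). So (12) follows from the last relation in (11).

Now let $d=(h_l,1)$. Since $x^l\in C_k$, we have $\alpha_k(d)\ge d^Tx^l=\beta+\rho b_l$. The first two relations in (11) give $f(y^i\pm v_{ij})=f(y^i)$. Hence
$$d^Tx^i\pm h_l^Tv_{ij}=h_l^T(y^i\pm v_{ij})+f(y^i\pm v_{ij})\le\beta+\rho b_l\le\alpha_k(d),$$
which is (12).

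By Lemma 3.1, all the points $x^i$ lie in $C_{k+1}$. They therefore lie in every iterate, and each has last coordinate at least 2. □

**Theorem 6.1** *Let $n\ge3$, $\kappa\ge1$ and $T=\lceil2\kappa^2\rceil$. Run either algorithm on the instance (8) with any finite direction set $D_2$. If*
$$\alpha(C_k,e_n)\le\alpha(F(\epsilon),e_n)+\Delta/16$$
*for some $k$, then*
$$\max\{2,|D_2|\}\ge\binom{n+T}{n}^{c_0},$$
*where $c_0>0$ is an absolute constant; one may take $c_0=10^{-9}$. If the direction set changes between iterations, the same bound holds for the union of the sets used to produce $C_1,\dots,C_k$.*

**Proof.** Define
$$N:=\max\{2,|D_2|\},\qquad\Lambda:=\ln N,\qquad\chi:=\frac1{128\epsilon^2},\qquad\omega:=8\epsilon\sqrt{2\Lambda}=\sqrt{\Lambda/\chi}.$$
By (9) and $\Delta<16$, we have $\alpha_k(e_n)<2$. So (10) fails, and
$$(n-2)\ln(1/P(\omega))\le\ln4+2\Lambda\le4\Lambda.$$
Since $n-2\ge n/3$, this gives
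$$n\ln(1/P(\omega))\le12\Lambda.\tag{13}$$

We use (13) in two ways. First,
$$\ln(1/P(\omega))\ge1-P(\omega)\ge\sqrt{2/\pi}\,\exp\bigl(-(\omega+1)^2/2\bigr)\ge\tfrac14\exp(-\omega^2).$$
Thus $n/\chi\le48\omega^2\exp(\omega^2)$, and so $1+n/\chi\le\exp(49\omega^2)$. Equivalently,
$$\chi\ln(1+n/\chi)\le49\Lambda.\tag{14}$$
Second, $P(\omega)\le\omega$, so (13) gives $\chi/n\le(\Lambda/n)\exp(24\Lambda/n)$. Hence $1+\chi/n\le\exp(25\Lambda/n)$, that is,
$$n\ln(1+\chi/n)\le25\Lambda.\tag{15}$$

Let $E(t):=t\ln(1+n/t)+n\ln(1+t/n)$. By (14) and (15), $E(\chi)\le74\Lambda$. The function $E$ is concave, because $E'(t)=\ln(1+n/t)$ is decreasing, and $E(0+)=0$. Also,
$$1\le T/\chi\le3\cdot128\cdot160^2<10^7.$$
The entropy bound for binomial coefficients now yields
$$\ln\binom{n+T}{n}\le E(T)\le\frac T\chi E(\chi)\le10^9\Lambda.$$

For the last statement, let $D_2$ be the union of the sets used. The induction in Proposition 6.2 remains valid when each iteration imposes (6) only for a subset of $D_2$. □

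## 7 Conclusion

Fix the objective error at $\Delta/16$, and let $n\ge3$. Theorems 4.1 and 6.1 show that the worst-case number of directions needed for one linear objective is
$$\binom{n+\lceil2\kappa^2\rceil}{n}^{\Theta(1)}.$$
This is $n^{\Theta(\kappa^2)}$ when $n\ge\kappa^4$, and $\kappa^{\Theta(n)}$ when $\kappa\ge n$. The upper bound is attained by a fixed lattice set in $O(\kappa^2)$ iterations. In the worst case for given $n$ and $\kappa$, adaptive directions and unlimited iterations can improve only the constant in the exponent. We have not tried to optimize that constant.

The lower bound concerns Algorithms 1 and 2 with coordinate multipliers and the given description of $F$. It does not cover methods that first add redundant quadratic constraints or auxiliary variables. We leave open the corresponding question for larger multiplier sets $D_1$, and whether the counts in Section 5 are optimal.
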